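\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algorithm}{Algorithm 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S^d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\operatorname{ind}}

\title{Secant High-index Saddle Dynamics: Superlinear Convergence\\ and Index Selection without Hessian Eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study saddle searches in which the Hessian of high-index saddle dynamics (HiSD) is replaced by a secant matrix $B_n$, so that an iteration costs one gradient. The matrix is updated by Bofill's formula, the standard choice in transition-state optimization, or by the Powell-symmetric-Broyden (PSB) formula. We prove that such a search selects the prescribed Morse index. Let the energy be real analytic and not quadratic. For almost every initial point and initial matrix, a run can converge to a point with nonsingular Hessian $H_*$ only if that point is a saddle of the prescribed index. The convergence is then $Q$-superlinear, and all eigenvalues of $H_*^{-1}B_n$ tend to one. For Bofill's update we assume that $\|B_n\|$ does not tend to infinity; a one-time switch to PSB removes this assumption. The proof uses two new dissipation inequalities, in the nuclear norm and the Schatten-$1/2$ quasi-norm. The first also shows that Bofill's method converges locally at an explicit superlinear rate, which we prove to be sharp.
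\end{abstract}

\section{Introduction}

Saddle points organize an energy landscape. Those of index one are the transition states between minima, and those of higher index connect the critical points into a solution landscape \cite{pathway}. A saddle search should be fast, and it should return a critical point of the index that was requested. The second requirement rules out Newton's method for the equation $\nabla E=0$, which is attracted by every nondegenerate critical point.

Surface-walking methods meet this requirement by consulting the Hessian. The dimer method \cite{dimer}, gentlest ascent dynamics \cite{gad} and high-index saddle dynamics (HiSD) \cite{hisd} track its lowest eigenvectors and reverse the force along them. Discrete HiSD converges locally at a linear rate \cite{luo}, which can be improved by curvature scaling \cite{scs}, and a second-order method for a prescribed index is analyzed in \cite{dushi}. Yin, Zhang and Zhang \cite{hybrid} recently combined a Newton step on the unstable subspace with BFGS updates on the stable subspace. They proved local $Q$-superlinear convergence, assuming exact eigenpairs at every iterate, an accurate initial matrix on the stable subspace, and a projected-step condition on the generated sequence. In their method, secant information supplies speed, while the index is left to the eigensolver.

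This division of labor raises the question of whether secant information can supply both. Computational chemistry has long proceeded as if it can. Eigenvector-following methods \cite{cerjan,baker,helgaker} ascend along the lowest eigenvectors of an approximate Hessian, which is commonly maintained by the update of Bofill \cite{bofill,schlegel}. The theory of this practice has two gaps.

The first concerns convergence. The bounded-deterioration theory of Broyden, Dennis and Mor\'e \cite{bdm} covers the Powell-symmetric-Broyden (PSB) update \cite{powell70}. Bofill's update, however, can increase the Frobenius norm of the Hessian error (Section~\ref{sec:frob}), and we know of no convergence proof for it. The second gap concerns the index. Secant matrices need not converge to the Hessian \cite{ds,gepowell}, and the usual theorems that give such convergence assume uniformly linearly independent steps \cite{cgt}. The inertia of the secant matrix therefore has no evident bearing on the index of the limit. The saddle-avoidance theorems for gradient methods \cite{lee,mb1,mb2} do not apply either, since a secant update has no continuous extension to a zero step.

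We address both gaps. Our contributions are the following.
\begin{enumerate}
\item We prove that secant saddle searches select the prescribed index for almost all initial data (Theorem~\ref{thm:main}). The initial point and matrix need not be close to a saddle or to its Hessian. No Hessian-vector products, probing steps or noise are used, and no independence of the steps is assumed. The reason is that the secant matrices learn the spectrum relative to the limiting Hessian $H_*$: all eigenvalues of $H_*^{-1}B_n$ tend to one.
\item We show that Bofill's update dissipates the nuclear norm and the Schatten-$1/2$ quasi-norm of the Hessian error (Lemma~\ref{lem:diss}). This yields local $Q$-superlinear convergence at a saddle of any index, with dimension-free constants (Theorem~\ref{thm:local}).
\item The resulting rate is of order $n^{-n/2}$, as in the explicit bounds for BFGS at minimizers \cite{rn,jm}. We show that at a saddle it is attained already in dimension two (Proposition~\ref{prop:sharp}).
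\end{enumerate}

Section~\ref{sec:pre} recalls HiSD and the two updates, and Section~\ref{sec:method} specifies the iteration. Section~\ref{sec:main} contains the lemmas and the main theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:end} discusses the limits of the results. The lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{High-index saddle dynamics}

Let $E:\R^d\to\R$, $d\ge2$, have gradient $g$ and Hessian $H$. We write $\Sym$ for the real symmetric matrices and $\ind B$ for the number of negative eigenvalues of $B\in\Sym$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Null sets are Lebesgue null sets. A point $x^*$ is a nondegenerate index-$k$ saddle if $g(x^*)=0$, the matrix $H(x^*)$ is nonsingular, and $\ind H(x^*)=k$. We allow $0\le k\le d$.

HiSD \cite{hisd} moves the position according to
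\[
\dot x=-\Bigl(I-2\sum_{i=1}^kv_iv_i^\top\Bigr)g(x),
\]
where $v_1,\dots,v_k$ track the $k$ lowest eigenvectors of $H(x)$. The methods of \cite{scs,hybrid} divide each ascent component by the absolute value of its eigenvalue.

\subsection{PSB and Bofill updates}

Given $B\in\Sym$, a step $s\ne0$ and a gradient difference $y$, put
\[
u=\frac{s}{\|s\|},\qquad z=\frac{y-Bs}{\|s\|},\qquad a=u^\top z .
\]
For $\theta\in\{0,1\}$ define $U_\theta(u,0)=0$ and, for $z\neq0$,
\begin{equation}\label{eq:update}
U_\theta(u,z)=zu^\top+uz^\top-a\,uu^\top+\theta\,\frac{a}{\|z\|^2}(z-au)(z-au)^\top .
\end{equation}
The matrix $B_+=B+U_\theta(u,z)$ satisfies $B_+s=y$. The choice $\theta=0$ is the PSB update. The choice $\theta=1$ is Bofill's update, usually written as a convex combination of the symmetric rank-one and PSB corrections:
\[
U_1(u,z)=\varphi\,\frac{zz^\top}{a}+(1-\varphi)\,U_0(u,z),\qquad \varphi=\frac{a^2}{\|z\|^2}.
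\]
The last term of \eqref{eq:update} has norm at most $|a|$. Moreover, $U_\theta$ is homogeneous of degree one in $z$ and smooth for $z\ne0$. Hence, for unit vectors $u,u'$,
\begin{equation}\label{eq:lip}
\|U_\theta(u,z)-U_\theta(u',z')\|\le C\bigl(\|z-z'\|+\|z'\|\,\|u-u'\|\bigr).
\end{equation}

\section{Secant HiSD method}\label{sec:method}

The iteration below is a quasi-Newton eigenvector-following method, written in the form of HiSD. Its ingredients are classical.

\subsection{Ascent--descent direction and step size}

Let $x_n$ be the iterate, $g_n=g(x_n)\ne0$, and $B_n\in\Sym$ nonsingular. Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $B_n$ with $\lambda_1\le\dots\le\lambda_d$. We apply the scaling of \cite{scs,hybrid} to $B_n$ on both subspaces:
\begin{equation}\label{eq:dir}
p_n=\sum_{i\le k}|\lambda_i|^{-1}v_iv_i^\top g_n-\sum_{i>k}|\lambda_i|^{-1}v_iv_i^\top g_n .
\end{equation}
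If $\ind B_n=k$, then $p_n=-B_n^{-1}g_n$.

Fix a radius $\Delta>0$ and a real-analytic function $\psi:(0,\infty)\to\R$ with $\psi'>0$ and $\inf\psi>0$. An example is $\psi(t)=\Delta(\Delta+2t)/(2\Delta+2t)$, whose values lie between $\Delta/2$ and $\Delta$. The step is
\begin{equation}\label{eq:step}
s_n=\begin{cases}
p_n,&\text{if }\ind B_n=k\text{ and }\|p_n\|\le\Delta\quad\text{(Newton step)},\\[2pt]
\psi(\|p_n\|)\,p_n/\|p_n\|,&\text{otherwise}\quad\text{(restricted step)}.
\end{cases}
\end{equation}
As in trust-region saddle searches \cite{helgaker,bofill}, a model of the wrong inertia produces a step that is not small. We let its length vary with $\|p_n\|$ so that the iteration map does not lose rank. Other restricted steps are treated in Remark~\ref{rem:random}.

\subsection{Secant HiSD iteration}

\begin{algorithm}
Choose $k$, $x_0\in\R^d$, $B_0\in\Sym$ and $\Gamma\in[0,\infty]$. For $n=0,1,\dots$:
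\begin{enumerate}
\item Stop if $g_n=0$ or $B_n$ is singular.
\item Compute $s_n$ from \eqref{eq:dir} and \eqref{eq:step}. Set $x_{n+1}=x_n+s_n$ and evaluate $g_{n+1}$.
\item Set $u_n=s_n/\|s_n\|$ and $z_n=(g_{n+1}-g_n-B_ns_n)/\|s_n\|$.
\item Set $\theta_n=1$ if $\max_{j\le n}\|B_j\|<\Gamma$, and $\theta_n=0$ otherwise. Put $B_{n+1}=B_n+U_{\theta_n}(u_n,z_n)$.
\end{enumerate}
\end{algorithm}

Thus $\Gamma=\infty$ gives Bofill's update throughout, and $\Gamma=0$ gives PSB throughout. A finite positive $\Gamma$ switches once from the former to the latter if the matrix becomes large. Each iteration evaluates one gradient, and the Hessian of $E$ is never accessed.

\section{Superlinear Convergence and Index Selection}\label{sec:main}

\subsection{Setting and assumptions}

\begin{assumption}\label{ass}
The Hessian is Lipschitz continuous with constant $M$ in the open ball of radius $R$ about a point $x^*$. The matrix $H_*=H(x^*)$ is nonsingular, and $\mu=\|H_*^{-1}\|^{-1}$.
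\end{assumption}

The point $x^*$ is not assumed to be critical. We use the notation
\[
e_n=x_n-x^*,\quad D_n=H_*-B_n,\quad \rho_n=\|z_n\|,\quad a_n=u_n^\top z_n,\quad
\delta_n=\tfrac M2\bigl(\|e_n\|+\|e_{n+1}\|\bigr).
\]
If $x_n$ and $x_{n+1}$ lie in the ball, then
\begin{equation}\label{eq:secerr}
\|g_{n+1}-g_n-H_*s_n\|\le\delta_n\|s_n\|,\qquad\text{that is,}\qquad\|z_n-D_nu_n\|\le\delta_n .
\end{equation}
At a Newton step, $B_ns_n=-g_n$ and therefore $z_n=g_{n+1}/\|s_n\|$.

\subsection{Error measures}

For $X\in\Sym$ define
\[
\Phi(X)=\sum_i|\lambda_i(X)|,\qquad \Psi(X)=\sum_i|\lambda_i(X)|^{1/2},
\]
and put $\Phi_n=\Phi(D_n)$ and $\Psi_n=\Psi(D_n)$. The function $\Phi$ is the nuclear norm. By Rotfel'd's inequality \cite[Chapter~IV]{bhatia}, $\Psi(X+Y)\le\Psi(X)+\Psi(Y)$.

To compare inertias we use the relative error
\[
A_n=D_nH_*^{-1}=I-B_nH_*^{-1},
\]
which is not symmetric in general. If a matrix $A$ has no eigenvalue on the circle $|\zeta|=\tau$, let
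\begin{equation}\label{eq:riesz}
Q(A)=\frac1{2\pi i}\oint_{|\zeta|=\tau}(\zeta I-A)^{-1}\,d\zeta,\qquad P(A)=I-Q(A)
\end{equation}
be its spectral projectors for the inside and the outside of the circle. We write $P_n=P(A_n)$ and $Q_n=Q(A_n)$.

\subsection{Technical lemmas}

The first lemma takes the place of the classical Frobenius-norm estimate. It holds for arbitrary steps.

\begin{lemma}[Dissipation]\label{lem:diss}
Let $X\in\Sym$, $\|u\|=1$, $\theta\in\{0,1\}$ and $X_+=X-U_\theta(u,Xu)$. Then
\begin{equation}\label{eq:diss}
\Phi(X_+)^2\le\Phi(X)^2-\tfrac14\|Xu\|^2,\qquad
\Psi(X_+)^2\le\Psi(X)^2-\tfrac38|u^\top Xu| .
\end{equation}
Consequently, under Assumption~\ref{ass}, if $x_n$ and $x_{n+1}$ lie in the ball, then, with $0/0=0$,
\begin{align}
\Phi_{n+1}&\le\Phi_n+4\delta_n-\frac{\rho_n^2}{8(\Phi_n+2\delta_n)},\label{eq:phi}\\
\Psi_{n+1}&\le\Psi_n+4\sqrt{\delta_n}-\frac{3|a_n|}{16(\Psi_n+2\sqrt{\delta_n})}.\label{eq:psi}
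\end{align}
If $\theta_n=0$, then also
\begin{equation}\label{eq:frob}
\|D_{n+1}\|_F^2\le\|D_n\|_F^2-\tfrac12\rho_n^2+3\delta_n^2 .
\end{equation}
\end{lemma}

The second lemma shows that convergence implies superlinear convergence, whatever the initial data.

\begin{lemma}[Convergent runs]\label{lem:conv}
Under Assumption~\ref{ass}, let an infinite run of Algorithm~1 converge to $x^*$. If $\Gamma=\inf\emptyset=\infty$, suppose that $\|B_n\|$ does not tend to infinity. Then $g(x^*)=0$, all but finitely many steps are Newton steps, the sequence $(B_n)$ is bounded, and
\[
\sum_n\bigl(\rho_n^2+|a_n|+\|e_n\|\bigr)<\infty,\qquad \frac{\|e_{n+1}\|}{\|e_n\|}\to0 .
\]
\end{lemma}

This lemma does not assert that $B_n$ converges. Nevertheless, a nonzero eigenvalue of the relative error cannot drift away.

\begin{lemma}[Persistence of the spectral gap]\label{lem:gap}
In the situation of Lemma~\ref{lem:conv}, either the spectral radius of $A_n$ tends to zero, or the following holds. There are a rational $\tau\in(0,1)$ and an integer $K$ such that, for all large $n$,
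\begin{equation}\label{eq:gap}
\|B_n\|\le K,\qquad \max_{|\zeta|=\tau}\|(\zeta I-A_n)^{-1}\|\le K,\qquad P_n\ne0,
\end{equation}
and moreover $(A_nQ_n)^d\to0$.
\end{lemma}

In the second alternative, a perturbation in the range of $P_n$ can decay at most linearly. The next lemma turns this into a statement about measure.

\begin{lemma}[Exceptional states]\label{lem:null}
Under Assumption~\ref{ass}, let $g(x^*)=0$. Fix $\theta\in\{0,1\}$, $\tau\in(0,1)$ and $K$. For $\varepsilon>0$, let $\mathcal S$ be the set of $(x_0,B_0)\in\R^d\times\Sym$ whose run with $\theta_n\equiv\theta$ is infinite, consists of Newton steps, and satisfies, for every $n\ge0$, the conditions \eqref{eq:gap} and
\[
\|e_0\|\le\varepsilon,\qquad \|e_{n+1}\|\le\varepsilon\|e_n\|,\qquad\|(A_nQ_n)^d\|\le\varepsilon .
\]
If $\varepsilon$ is sufficiently small, then $\mathcal S$ is null.
\end{lemma}

It remains to transport null sets back to the initial data, as in \cite{lee,mb1}. Here it is the nonlinearity of $g$ that makes this possible.

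\begin{lemma}[Preimages of null sets]\label{lem:pull}
Let $E$ be real analytic and not a polynomial of degree at most two. For $\theta\in\{0,1\}$, the one-step map $F_\theta:(x_n,B_n)\mapsto(x_{n+1},B_{n+1})$ is defined almost everywhere on $\R^d\times\Sym$, and the preimage of every null set under $F_\theta$ is null.
\end{lemma}

\subsection{Main convergence theorems}

We first show that each nondegenerate index-$k$ saddle attracts an open set of initial data. In contrast with \cite{hybrid}, no eigenpairs and no condition on the generated sequence are needed. In exchange, $B_0$ must be accurate on the whole space.

\begin{theorem}[Local superlinear convergence]\label{thm:local}
Under Assumption~\ref{ass}, let $x^*$ be an index-$k$ saddle. Suppose that $\|e_0\|<R$, $\|e_0\|\le3\Delta/4$, and
\[
\eta:=\Phi(B_0-H_*)+6M\|e_0\|\le\mu/4 .
\]
Then, for every $\Gamma\in[0,\infty]$, Algorithm~1 takes only Newton steps. It either stops at $x^*$ or converges to $x^*$ $Q$-superlinearly. Every iterate with $n\ge1$ satisfies
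\begin{equation}\label{eq:rate}
\|e_n\|\le\Bigl(\frac{4\eta}{\mu\sqrt n}\Bigr)^n\|e_0\| .
\end{equation}
\end{theorem}

\begin{proof}
If $\eta=0$, the method reaches $x^*$ in at most one step, so let $\eta>0$. Put $\eta_n=\Phi_n+6M\|e_n\|$. Suppose inductively that $\eta_n\le\eta$ and $\|e_n\|\le\|e_0\|$. Since $\|D_n\|\le\mu/4$, we have $\ind B_n=k$ and $\|B_n^{-1}\|\le4/(3\mu)$. Also,
\begin{equation}\label{eq:glow}
\|g_n\|\ge\bigl(\mu-\tfrac M2\|e_n\|\bigr)\|e_n\|\ge\tfrac{47}{48}\mu\|e_n\|,
\end{equation}
so the method can stop only at $x^*$. If it continues, then
\[
\|e_n+p_n\|=\|B_n^{-1}(D_ne_n+g_n-H_*e_n)\|
\le\frac4{3\mu}\Bigl(\Phi_n+\frac M2\|e_n\|\Bigr)\|e_n\|\le\frac{\|e_n\|}3 .
\]
Hence $\|p_n\|\le\frac43\|e_n\|\le\Delta$, the step is a Newton step, and $\|e_{n+1}\|\le\|e_n\|/3$. It follows that $\delta_n\le\frac23M\|e_n\|$ and $\Phi_n+2\delta_n\le\eta$. By \eqref{eq:phi},
\[
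\eta_{n+1}\le\Phi_n+\tfrac83M\|e_n\|+2M\|e_n\|-\frac{\rho_n^2}{8\eta}\le\eta_n-\frac{\rho_n^2}{8\eta}.
\]
This completes the induction and gives $\sum_n\rho_n^2\le8\eta^2$.

Now $\|g_{n+1}\|=\rho_n\|s_n\|\le\frac43\rho_n\|e_n\|$. Together with \eqref{eq:glow} at index $n+1$, this yields
\[
\sum_n\frac{\|e_{n+1}\|^2}{\|e_n\|^2}\le\Bigl(\frac{64}{47\mu}\Bigr)^2\,8\eta^2\le\frac{16\eta^2}{\mu^2}.
\]
The error ratios therefore tend to zero, and the arithmetic--geometric mean inequality gives \eqref{eq:rate}.
\end{proof}

The main result says that, apart from a null set of initial data, no other nondegenerate limit is possible.

\begin{theorem}[Index selection]\label{thm:main}
Let $E:\R^d\to\R$ be real analytic and not a polynomial of degree at most two. Fix $k$, $\Delta$, $\psi$ and $\Gamma\in[0,\infty]$. There is a null set $\mathcal N\subset\R^d\times\Sym$ such that, for every $(x_0,B_0)\notin\mathcal N$, the run of Algorithm~1 is infinite and has the following property.

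Suppose that $x_n\to x^*$ and that $H_*=H(x^*)$ is nonsingular. If $\Gamma=\infty$, suppose also that $\|B_n\|$ does not tend to infinity. Then:
\begin{enumerate}
\item[(i)] $x^*$ is a saddle point of index exactly $k$;
\item[(ii)] the convergence is $Q$-superlinear;
\item[(iii)] every eigenvalue of $H_*^{-1}B_n$ tends to $1$, and in particular $\det B_n\to\det H_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Nondegenerate critical points are isolated, so there are countably many of them. For each such point, each $\theta\in\{0,1\}$, each rational $\tau\in(0,1)$ and each integer $K$, fix an $\varepsilon$ for which the set $\mathcal S$ of Lemma~\ref{lem:null} is null. Let $\mathcal N_0$ be the union of these sets and of the set where the algorithm stops. Let $\mathcal N$ be the union of $\mathcal N_0$ and its preimages under all finite compositions of $F_0$ and $F_1$. By Lemma~\ref{lem:pull}, $\mathcal N$ is null. A run that starts outside $\mathcal N$ never meets $\mathcal N_0$, and in particular it is infinite.

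Suppose that such a run converges as in the statement. Assumption~\ref{ass} holds at $x^*$. Lemma~\ref{lem:conv} gives $g(x^*)=0$ and (ii), and it shows that all late steps are Newton steps. The sequence $\theta_n$ is eventually constant.

If the spectral radius of $A_n$ did not tend to zero, Lemma~\ref{lem:gap} would provide $\tau$ and $K$. Since $\|e_n\|$, $\|e_{n+1}\|/\|e_n\|$ and $(A_nQ_n)^d$ tend to zero, the state $(x_N,B_N)$ would belong to the corresponding set $\mathcal S$ for large $N$. This is impossible. Hence the spectral radius of $A_n$ tends to zero. As $H_*^{-1}B_n$ is similar to $I-A_n$, this proves (iii).

Finally, take $n$ so large that the step is a Newton step and the spectral radius of $A_n$ is less than one. The symmetric matrices
\[
(1-t)H_*+tB_n=(I-tA_n)H_*,\qquad 0\le t\le1,
\]
are all nonsingular, so they have the same inertia. Thus $\ind H_*=\ind B_n=k$, which proves (i).
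\end{proof}

\begin{remark}[Other restricted steps]\label{rem:random}
Suppose that $(x_0,B_0)$ has a probability density. Replace the restricted step by any random step that has a conditional density given the past and whose length is bounded below by a positive constant. An example is the boundary step of \cite{helgaker} with an arbitrarily small perturbation. Then the conclusions of Theorem~\ref{thm:main} hold almost surely. Indeed, Lemmas~\ref{lem:conv}--\ref{lem:null} use only the lower bound on the length of restricted steps, and the last paragraph of Appendix~\ref{app:pull} shows that each $(x_n,B_n)$ has a density.
\end{remark}

\section{Examples}\label{sec:ex}

The following three examples are analytical; we report no numerical experiments.

\subsection{Growth of the Frobenius error}\label{sec:frob}

Let $u=(1,0)^\top$ and $\theta=1$. For any $\epsilon>0$,
\[
X=\epsilon\begin{pmatrix}1&1\\1&-5\end{pmatrix}
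\qquad\text{gives}\qquad
X_+=\epsilon\begin{pmatrix}0&0\\0&-11/2\end{pmatrix}.
\]
Here $\|X\|_F^2=28\epsilon^2$, while $\|X_+\|_F^2=30.25\epsilon^2$. Thus, on a quadratic, Bofill's update can enlarge an arbitrarily small error by a fixed factor in the Frobenius norm. The nuclear norm drops from $\sqrt{40}\,\epsilon$ to $5.5\epsilon$.

\subsection{A symmetric start: the exceptional set is not empty}

Let $E(x)=\cosh x^{(1)}+\frac12(x^{(2)})^2$ and $k=1$. Take $B_0=\operatorname{diag}(1,-1)$ and $x_0=(t,0)^\top$ with $t\neq0$ small. All steps lie on the first axis, and $B_n=\operatorname{diag}(b_n,-1)$ with $b_n>0$. The iteration is the scalar secant method for $\sinh$, and it converges to the minimizer $0$. Every $B_n$ has index one, but the limit has index zero. The null set in Theorem~\ref{thm:main} therefore cannot be omitted.

\subsection{A quadratic saddle: sharpness of the rate}

\begin{proposition}\label{prop:sharp}
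Let $E(x)=x^{(1)}x^{(2)}$ and $k=1$, so that $\mu=1$ and $M=0$. There is an absolute constant $c>0$ with the following property. For every $\eta\in(0,1/4]$ and $N\ge1$, there are initial data as in Theorem~\ref{thm:local}, with this value of $\eta$ and $e_0\neq0$, such that
\[
\|e_N\|\ge\bigl(c\eta/\sqrt N\bigr)^N\|e_0\| .
\]
\end{proposition}

\begin{proof}
Let $h=c_0/\sqrt N$, where $c_0$ is a small absolute constant, and write $v(t)=(-t,1)^\top$. Put $t_{-1}=0$, $t_0=h$ and $D_0=\eta\,v(0)v(0)^\top$. Choose a small $x_0\ne0$ for which $s_0$ is parallel to $(1,t_0)^\top$. By Theorem~\ref{thm:local}, all steps are Newton steps, and $\|D_n\|\le1/4$ by \eqref{eq:phi}.

Suppose that $D_n=\sigma_nv(t_{n-1})v(t_{n-1})^\top$ with $\sigma_n>0$, and that $s_n$ is parallel to $(1,t_n)^\top$ with $t_n\ne t_{n-1}$. Let $\omega_n$ be the angle between $(1,t_{n-1})$ and $(1,t_n)$. Formula \eqref{eq:update} gives $D_{n+1}=\sigma_{n+1}v(t_n)v(t_n)^\top$, where $\sigma_{n+1}$ is positive when $\cos\omega_n\neq0$, and
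\[
\rho_n=\|D_n\|\sin\omega_n,\qquad\|D_{n+1}\|=\|D_n\|\cos^{2+2\theta_n}\omega_n .
\]
The vector $B_{n+1}s_{n+1}=-g_{n+1}=-D_ns_n$ is orthogonal to $(1,t_{n-1})^\top$. This determines the next slope:
\[
t_{n+1}+t_{n-1}=\sigma_{n+1}(t_{n-1}-t_n)(t_{n+1}-t_n).
\]
As long as the previous slopes are bounded by $2h$, we get $\sigma_{n+1}=\sigma_n(1+O(h^2))$ and $t_{n+1}=-t_{n-1}+O(h^2)$, with absolute constants. Substituting the second relation into the recurrence gives
\[
t_{n+1}+t_{n-1}=\sigma_{n+1}(t_n^2-t_{n-1}^2)+O(h^3).
\]
Subtracting this from the same relation two indices later, we find $t_{n+3}-t_{n-1}=O(h^3)$.

By induction, up to index $N$ the sequence $t_{-1},t_0,t_1,\dots$ differs from the periodic sequence $0,h,0,-h,\dots$ by $O(h^2+Nh^3)$. For small $c_0$ this is at most $h/4$, and also $\|D_n\|\ge\eta/2$. Hence $\sin\omega_n\ge h/4$ and $\rho_n\ge\eta h/8$. Since $\|g_n\|=\|e_n\|$ and $\|B_n\|\le5/4$, we obtain
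\[
\|e_{n+1}\|=\rho_n\|s_n\|\ge\tfrac45\rho_n\|e_n\|\ge\tfrac1{10}\eta h\|e_n\|,\qquad 0\le n<N.\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Hessian eigenpairs are not needed either for superlinear convergence or for index selection. An error in the inertia of the secant matrix leaves a mode that is not contracted superlinearly. The secant update, on the other hand, forces superlinear convergence. The two facts are compatible only on a null set. As a by-product, the method recovers the Hessian determinant at the saddle, which enters the prefactor in harmonic transition-state theory.

The results have limits. Theorem~\ref{thm:main} describes convergent runs and does not assert global convergence; surface-walking methods can cycle even with exact Hessians \cite{lo}. It concerns nondegenerate limits and almost every pair $(x_0,B_0)$, rather than a prescribed $B_0$. For the unswitched Bofill update we have not excluded convergent runs with $\|B_n\|\to\infty$. Finally, the method stores a dense matrix and takes unshifted Newton steps near the limit. Limited-memory versions, rational-function shifts and degenerate saddle manifolds remain to be studied.

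\appendix
\section{Proofs of the Technical Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:diss}}

Write $Xu=au+bw$, where $b\ge0$ and $w$ is a unit vector orthogonal to $u$. The map $X\mapsto X_+$ is continuous and odd, so it suffices to prove \eqref{eq:diss} for $a>0$ and $b>0$. With $\Pi=I-uu^\top$,
\[
X_+=\Pi X\Pi-\theta\,\frac{ab^2}{a^2+b^2}\,ww^\top .
\]
We join $X_+$ to $X$ by a polynomial path $X(t)$, $0\le t\le t_0$. For $\theta=0$, take $t_0=1$ and
\[
X(t)=X_++t^2a\,uu^\top+tb\,(uw^\top+wu^\top).
\]
For $\theta=1$, take $t_0=a/b$, $\kappa=a/(t_0^2(1+t_0^2))$ and
\[
X(t)=X_++\kappa\bigl[t^2(1+t^2)\,uu^\top+t(1+t^2)(uw^\top+wu^\top)+t^2ww^\top\bigr].
\]
In both cases $X(0)=X_+$ and $X(t_0)=X$. For $t>0$ put $r=X(t)u$, $a(t)=u^\top r>0$ and $\ell=\|r\|^2/a(t)$. Then
\begin{equation}\label{eq:flow}
tX'(t)=ur^\top+ru^\top+\frac{2\theta}{\ell}\,rr^\top .
\end{equation}
This is immediate for $\theta=0$. For $\theta=1$ we have $r=\kappa t(1+t^2)(tu+w)$ and $\ell=\kappa(1+t^2)^2$, and both sides of \eqref{eq:flow} equal
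\[
\kappa\bigl[(2t^2+4t^4)uu^\top+(t+3t^3)(uw^\top+wu^\top)+2t^2ww^\top\bigr].
\]

By Rellich's theorem \cite[Chapter~II]{kato}, $X(t)$ has orthonormal eigenpairs $(\lambda_i,v_i)$ that are analytic in $t$. Put $m_i=(v_i^\top u)^2$ and $\xi_i=\lambda_i/\ell$. Equation \eqref{eq:flow} and the definition of $\ell$ give
\begin{equation}\label{eq:eig}
t\lambda_i'=2\lambda_im_i(1+\theta\xi_i),\qquad\sum_im_i\xi_i(1-\xi_i)=0 .
\end{equation}
By the first identity, each $\lambda_i$ vanishes either identically or nowhere on $(0,t_0]$. Hence $\Phi=\Phi(X(t))$ and $\Psi=\Psi(X(t))$ are differentiable there, and
\[
t\Psi'=\sum_im_i|\lambda_i|^{1/2}(1+\theta\xi_i),\qquad t\Phi'=2\sum_im_i|\lambda_i|(1+\theta\xi_i).
\]

\emph{Estimate of $\Psi'$.} For every real $\xi$,
\[
|\xi|^{1/2}(1+\xi)-\xi(1-\xi)\ge\tfrac34|\xi|^{1/2}.
\]
Indeed, with $\nu=|\xi|^{1/2}$, the difference of the two sides is $\nu((\nu-\frac12)^2+\nu^3)$ for $\xi\ge0$, and $\nu(\frac14+\nu(1-\nu+\nu^2))$ for $\xi<0$. Using the second identity in \eqref{eq:eig} when $\theta=1$, we obtain for both values of $\theta$
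\[
t\Psi'\ge\tfrac34\sum_im_i|\lambda_i|^{1/2}\ge\frac{3a(t)}{4\|X(t)\|^{1/2}}\ge\frac{3a(t)}{4\Psi}.
\]

\emph{Estimate of $\Phi'$.} If $\theta=0$ or $\ell\ge2\|X(t)\|$, then $1+\theta\xi_i\ge\frac12$, and so
\[
t\Phi'\ge\sum_im_i|\lambda_i|\ge\|r\|^2/\|X(t)\| .
\]
Otherwise $\theta=1$ and $\ell<2\|X(t)\|$. Subtracting $2\ell$ times the second identity in \eqref{eq:eig} gives
\[
t\Phi'=4\sum_{\lambda_i>0}m_i\frac{\lambda_i^2}{\ell}+4\sum_{\lambda_i<0}m_i|\lambda_i|\ge\frac{\|r\|^2}{\|X(t)\|}.
\]

We have shown that $t(\Psi^2)'\ge\frac32a(t)$ and $t(\Phi^2)'\ge2\|r\|^2$. The functions $a(t)$ and $\|r\|^2$ are polynomials with nonnegative coefficients and no constant term, of degrees at most $4$ and $8$. Therefore
\[
\int_0^{t_0}a(t)\,\frac{dt}t\ge\frac a4,\qquad\int_0^{t_0}\|r\|^2\,\frac{dt}t\ge\frac{\|Xu\|^2}8,
\]
which proves \eqref{eq:diss}.

For the remaining estimates, let $Z=U_0(u_n,z_n-D_nu_n)$. This matrix has rank at most two, and \eqref{eq:secerr} gives
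\[
\Phi(Z)\le2\delta_n,\qquad\Psi(Z)\le2\sqrt{\delta_n},\qquad\|Z\|_F^2\le2\delta_n^2 .
\]
The matrix $X=D_n+Z$ satisfies $Xu_n=z_n$ and $X_+=D_{n+1}+Z$. Now \eqref{eq:phi} and \eqref{eq:psi} follow from \eqref{eq:diss}, subadditivity, and $\sqrt{\alpha^2-\beta}\le\alpha-\beta/(2\alpha)$.

If $\theta_n=0$, then $D_{n+1}=\Pi D_n\Pi-Z$ with $\Pi=I-u_nu_n^\top$, and the two terms are orthogonal in the Frobenius inner product. Since $\|\Pi D_n\Pi\|_F^2\le\|D_n\|_F^2-\|D_nu_n\|^2$ and $\|D_nu_n\|^2\ge\frac12\rho_n^2-\delta_n^2$, we obtain \eqref{eq:frob}.\qed

\subsection{Proof of Lemma~\ref{lem:conv}}

We have $s_n\to0$, whereas restricted steps have length at least $\inf\psi>0$. After discarding finitely many indices, we may assume that all steps are Newton steps, that $\theta_n\equiv\theta$, and that all iterates lie in the ball and satisfy $M\|e_n\|\le\mu/2$. If $\theta=1$, the hypothesis or the switching rule gives a constant $K$ such that $\Phi_n\le K$ for infinitely many $n$.

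Call $n$ \emph{bad} if $\|g_{n+1}\|>\|g_n\|/2$. For a bad index, \eqref{eq:secerr} gives
\[
\tfrac\mu2\|s_n\|\le\|g_{n+1}-g_n\|\le3\|g_{n+1}\|,\qquad\text{so}\qquad\rho_n\ge\mu/6 .
\]

We first show that $g(x^*)=0$. If $\theta=1$, then $g_n=-B_ns_n\to0$ along a subsequence. If $\theta=0$ and $g(x^*)\ne0$, then every large index is bad and $\delta_n\to0$, which contradicts \eqref{eq:frob}. Thus $g(x^*)=0$, and $\|e_n\|\le2\|g_n\|/\mu$.

Next we show that there are finitely many bad indices. Let $\gamma_m=\sup_{n\ge m}\|g_n\|$, which tends to zero. For $l\ge m$, let $b$ be the number of bad indices in $[m,l)$. At every other index the gradient norm is at least halved, so $\sum_{n=m}^l\|g_n\|\le2\gamma_m(1+b)$. Hence
\begin{equation}\label{eq:count}
\sum_{n=m}^l\delta_n\le C\gamma_m(1+b),\qquad C=6M/\mu .
\end{equation}
If $\theta=0$, we sum \eqref{eq:frob} and use $\delta_n\le C\gamma_m$ to get
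\[
0\le\|D_m\|_F^2-b\mu^2/72+3C^2\gamma_m^2(1+b).
\]
For a sufficiently large fixed $m$, this bounds $b$ independently of $l$.

If $\theta=1$, put $c=\mu^2/(288(K+1))$ and choose $m$ with $\Phi_m\le K$ and $4C\gamma_m\le\min\{1,c/2\}$. We claim that, for every $l\ge m$,
\[
\Phi_l+2\delta_l\le K+4C\gamma_m(1+b)-cb\le K+1-cb/2 .
\]
Indeed, if the claim holds at the earlier indices, then each bad index contributes at most $-c$ through the last term of \eqref{eq:phi}. Summing \eqref{eq:phi} and using \eqref{eq:count} proves it at $l$. Again $b$ is bounded independently of $l$.

Consequently $\|g_n\|$, $\|e_n\|$ and $\delta_n$ decay geometrically. By \eqref{eq:phi} and \eqref{eq:psi}, the sequences $\Phi_n$ and $\Psi_n$ are bounded, and both $\sum\rho_n^2$ and $\sum|a_n|$ are finite. Finally,
\[
\tfrac\mu2\|e_{n+1}\|\le\|g_{n+1}\|=\rho_n\|s_n\|\le\rho_n(\|e_n\|+\|e_{n+1}\|).
\]
Since $\rho_n\to0$, the error ratio tends to zero.\qed

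\subsection{Proof of Lemma~\ref{lem:gap}}

Constants in this proof may depend on the run, and $n$ is large. The sequence $(A_n)$ is bounded, and $\|A_{n+1}-A_n\|=O(\rho_n)\to0$. The quantities $\|s_n\|$, $\|e_n\|$ and $\|g_n\|$ are comparable.

Let $m$ be the largest number of nonzero eigenvalues, counted with algebraic multiplicity, of a limit point of $(A_n)$. If $m=0$, the spectral radius of $A_n$ tends to zero. Otherwise, let the limit point $\bar A$ attain $m$, and choose a rational $\tau\in(0,1)$ such that its nonzero eigenvalues have modulus greater than $3\tau$.

Let $\mathcal K$ be the compact set of real matrices of norm at most $\sup_n\|A_n\|$ that have $m$ eigenvalues of modulus at least $2\tau$ and $d-m$ eigenvalues of modulus at most $\tau/2$. On a neighborhood of $\mathcal K$, the projector $P(A)$ and the functions
\[
f_j(A)=\tr\bigl(A^jP(A)\bigr),\qquad1\le j\le m,
\]
are analytic. The $f_j$ are the power sums of the $m$ outer eigenvalues, and the derivative of $f_j$ in the direction $Y$ is $j\tr(A^{j-1}P(A)Y)$.

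\emph{Step 1: the outer eigenvalues have summable drift.} We claim that, if $A_n\in\mathcal K$, then
\begin{equation}\label{eq:drift}
|f_j(A_{n+1})-f_j(A_n)|\le C\bigl(\rho_n^2+\rho_{n+1}^2+|a_n|+\|e_{n+1}\|\bigr).
\end{equation}
Since $A_n^\top=H_*^{-1}A_nH_*$, the matrix $W=H_*^{-1}A_n^{j-1}P_n$ is symmetric. By \eqref{eq:update},
\[
B_{n+1}-B_n=z_nu_n^\top+u_nz_n^\top+O(|a_n|).
\]
Taylor's formula therefore gives
\[
f_j(A_{n+1})-f_j(A_n)=-2j\,u_n^\top Wz_n+O(|a_n|+\rho_n^2)=O\bigl(\|P_nz_n\|+|a_n|+\rho_n^2\bigr).
\]

It remains to estimate $P_nz_n$. Substituting $s_l=H_*^{-1}(g_{l+1}-g_l)+O(\|e_l\|^2)$ into $g_l=-B_ls_l$ yields, for all large $l$,
\[
A_lg_l=-(I-A_l)g_{l+1}+O(\|e_l\|^2).
\]
Take $l=n+1$. The inverse of $A_{n+1}$ on the range of $P_{n+1}$ is uniformly bounded, so
\[
\|P_{n+1}g_{n+1}\|\le C\bigl(\|g_{n+2}\|+\|e_{n+1}\|^2\bigr)\le C\bigl(\rho_{n+1}+\|e_{n+1}\|\bigr)\|g_{n+1}\| .
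\]
Since $z_n=g_{n+1}/\|s_n\|$ and $\|P_{n+1}-P_n\|=O(\rho_n)$, it follows that
\[
\|P_nz_n\|\le C\rho_n\bigl(\rho_n+\rho_{n+1}+\|e_{n+1}\|\bigr).
\]
This proves \eqref{eq:drift}, whose right side is summable by Lemma~\ref{lem:conv}.

\emph{Step 2: the sequence eventually stays in $\mathcal K$.} Suppose not. Choose $n_i\to\infty$ with $A_{n_i}\to\bar A$, so that $A_{n_i}\in\mathcal K$ for large $i$. Let $l_i$ be the first index after $n_i$ with $A_{l_i}\notin\mathcal K$. After passing to a subsequence, $A_{l_i}$ converges to a matrix $A'$. This matrix lies in $\mathcal K$, because $A_{l_i-1}\in\mathcal K$ and consecutive differences tend to zero.

Summing \eqref{eq:drift} from $n_i$ to $l_i-1$ gives $f_j(A')=f_j(\bar A)$ for $1\le j\le m$. By Newton's identities, $A'$ has the same $m$ outer eigenvalues as $\bar A$, all of modulus greater than $3\tau$. By the maximality of $m$, its other eigenvalues are zero. Continuity of the spectrum then gives $A_{l_i}\in\mathcal K$ for large $i$, a contradiction.

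Thus $A_n\in\mathcal K$ for all large $n$, and compactness gives \eqref{eq:gap}. Again by maximality, $AQ(A)$ is nilpotent for every limit point $A$. Hence $(A_nQ_n)^d\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:null}}

We adapt the Lyapunov--Perron argument for strong stable manifolds. The singularity of the update at a zero step is removed by weighting matrix differences with the step length. Constants may depend on $E$, $x^*$, $\tau$ and $K$, but not on $n$, on the runs, or on the small number $\varepsilon$.

The set $\mathcal S$ is Borel. Consider two of its points with the same matrix $B_0$, and mark the second run by primes. Along either run, $\|s_n\|$ is comparable to $\|e_n\|$ and $\rho_n=O(\varepsilon)$. Hence $A_{n+1}-A_n$ and $P_{n+1}-P_n$ are $O(\varepsilon)$. Define
\[
h_n=g_n-g_n',\qquad w_n=\max\{\|s_n\|,\|s_n'\|\},\qquad\beta_n=w_n\|B_n-B_n'\| .
\]
Then $\beta_0=0$ and $w_{n+1}\le C\varepsilon w_n$.

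\emph{Step 1: difference equations.} Both runs stay within $\varepsilon$ of $x^*$, so $x_n-x_n'=H_*^{-1}h_n+O(\varepsilon\|h_n\|)$. Consequently,
\begin{equation}\label{eq:ds}
s_n-s_n'=H_*^{-1}(h_{n+1}-h_n)+O\bigl(\varepsilon(\|h_n\|+\|h_{n+1}\|)\bigr).
\end{equation}
Subtracting the two Newton equations gives $h_n=-B_n(s_n-s_n')-(B_n-B_n')s_n'$. With \eqref{eq:ds}, this becomes
\begin{equation}\label{eq:dh}
(I-A_n)h_{n+1}+A_nh_n=r_n,\qquad\|r_n\|\le C\varepsilon(\|h_n\|+\|h_{n+1}\|)+\beta_n .
\end{equation}
The normalized vectors satisfy
\[
w_n\|u_n-u_n'\|\le2\|s_n-s_n'\|,\qquad
w_n\|z_n-z_n'\|\le\|h_{n+1}\|+C\varepsilon\|s_n-s_n'\| .
\]
Combining these bounds with \eqref{eq:lip}, \eqref{eq:ds} and $w_{n+1}\le C\varepsilon w_n$ yields
\begin{equation}\label{eq:db}
\beta_{n+1}\le C\varepsilon\bigl(\beta_n+\|h_n\|+\|h_{n+1}\|\bigr).
\end{equation}

\emph{Step 2: spectral splitting.} Let $A_n^{-1}P_n$ and $(I-A_n)^{-1}Q_n$ denote the inverses on the respective spectral subspaces, composed with the projectors. They are given by the integral in \eqref{eq:riesz} with the additional factors $-1/\zeta$ and $1/(1-\zeta)$. By \eqref{eq:gap}, they are bounded and change by $O(\varepsilon)$ per step. Put
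\[
S_n=-(I-A_n)A_n^{-1}P_n,\qquad T_n=-(I-A_n)^{-1}Q_nA_n,
\]
and write $h_n^{\rm out}=P_nh_n$ and $h_n^{\rm in}=Q_nh_n$. Applying the two inverses to \eqref{eq:dh} gives
\begin{equation}\label{eq:split}
h_n^{\rm out}=S_nh_{n+1}^{\rm out}+r_n^{\rm out},\qquad
h_{n+1}^{\rm in}=T_nh_n^{\rm in}+r_n^{\rm in},
\end{equation}
where $\|r_n^{\rm out}\|+\|r_n^{\rm in}\|\le C(\|r_n\|+\varepsilon\|h_{n+1}\|)$.

Fix $\kappa\in(0,1)$, depending only on $\tau$, $K$ and $H_*$, such that $\kappa\|S_n\|\le1/2$ for all $n$. The hypothesis on $(A_nQ_n)^d$ gives $T_n^d=O(\varepsilon)$. Since $T_{n+1}-T_n=O(\varepsilon)$, we also have $T_{n+d-1}\cdots T_n=O(\varepsilon)$. For small $\varepsilon$ it follows that
\begin{equation}\label{eq:prod}
\|T_{n-1}\cdots T_j\|\le C(\kappa/2)^{n-j},\qquad n\ge j\ge0 .
\end{equation}

\emph{Step 3: weighted estimates.} For a sequence $f=(f_n)$, write $\|f\|_\kappa=\sup_n\kappa^{-n}\|f_n\|$. If $\varepsilon\le\kappa$, then $\|h\|_\kappa$ and $\|\beta\|_\kappa$ are finite, because both runs converge at the rate $\varepsilon^n$ and have bounded matrices. For small $\varepsilon$, inequality \eqref{eq:db} and $\beta_0=0$ give $\|\beta\|_\kappa\le C\varepsilon\|h\|_\kappa$. Hence
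\[
\|r^{\rm out}\|_\kappa+\|r^{\rm in}\|_\kappa\le C\varepsilon\|h\|_\kappa .
\]
The first equation in \eqref{eq:split} now gives $\|h^{\rm out}\|_\kappa\le\frac12\|h^{\rm out}\|_\kappa+C\varepsilon\|h\|_\kappa$. The second, together with \eqref{eq:prod}, gives $\|h^{\rm in}\|_\kappa\le C\|h_0^{\rm in}\|+C\varepsilon\|h\|_\kappa$. For small $\varepsilon$ we conclude that $\|h\|_\kappa\le C\|h_0^{\rm in}\|$. In particular,
\[
\|g(x_0)-g(x_0')\|\le C\,\|Q_0\bigl(g(x_0)-g(x_0')\bigr)\| .
\]

The projector $Q_0$ depends only on $B_0$, and its rank is less than $d$. Thus the image under $g$ of the section $\{x_0:(x_0,B_0)\in\mathcal S\}$ is a Lipschitz image of a subset of a proper subspace, and so it is null. Since $g$ is a diffeomorphism near $x^*$, the section itself is null. Fubini's theorem completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:pull}}\label{app:pull}

We use two standard facts. A nonzero real-analytic function on a connected open set vanishes only on a null set. A map that is a submersion on an open set of full measure has null preimages of null sets. By the first fact, for almost every $(x,B)$ we have $g(x)\ne0$ and $B$ is nonsingular with simple eigenvalues.

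Write $y(x,s)=g(x+s)-g(x)$, and consider the secant manifold
\[
\mathcal M=\{(x,s,C)\in\R^d\times\R^d\times\Sym:\ s\ne0,\ Cs=y(x,s)\}.
\]
It is an affine bundle over $\{(x,s):s\ne0\}$, of the same dimension as $\R^d\times\Sym$. We factor $F_\theta$ as
\[
(x,B)\ \stackrel{G}{\longmapsto}\ (x,s,B_+)\in\mathcal M,\qquad
(x,s,C)\ \stackrel{\pi}{\longmapsto}\ (x+s,C),
\]
and show that each factor is a local diffeomorphism almost everywhere. Dots denote tangent vectors.

\emph{The map $\pi$.} A vector in the kernel of $d\pi$ has $\dot C=0$ and $\dot s=-\dot x$. Differentiating $Cs=y(x,s)$ then gives $(H(x)-C)\dot x=0$. So $d\pi$ is invertible whenever $\det(H(x)-C)\ne0$.

On the fiber over $(x,s)$, the matrix $H(x)-C$ ranges over all symmetric matrices that map $s$ to $q=H(x)s-y(x,s)$. The analytic function $q$ is not identically zero, because $g$ is not affine. Hence $q\ne0$ for almost every $(x,s)$. For such a pair, some nonsingular symmetric matrix maps $s$ to $q$. The determinant is therefore a nonzero polynomial on the fiber, and $d\pi$ is invertible almost everywhere on $\mathcal M$.

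\emph{The map $G$.} Fix $x$ with $g(x)\ne0$. Let $\mathcal O_j$ be the set of nonsingular symmetric matrices of index $j$ with simple eigenvalues. It is open and connected. On $\mathcal O_j$, the direction \eqref{eq:dir} is $p=-\widetilde B^{-1}g(x)$. Here $\widetilde B$ depends analytically on $B$; it has the eigenvectors of $B$, with eigenvalues $\widetilde\lambda_i=-|\lambda_i|$ for $i\le k$ and $\widetilde\lambda_i=|\lambda_i|$ for $i>k$.

We treat the two formulas in \eqref{eq:step} separately, the first on all of $\mathcal O_k$ and the second on all of each $\mathcal O_j$. For either formula, the entries of $(s,B_+)$ and of their derivatives in $B$ are analytic functions divided by powers of $\|z\|^2$. It is thus enough to find one point of the set at which $z\ne0$ and the derivative of $B\mapsto(s,B_+)$ is injective.

Choose $B$ such that $g(x)$ is an eigenvector, say the $l$th, and the numbers $|\lambda_i|$ are distinct. Multiplying $B$ by a large positive number ensures $z\ne0$. Indeed, for the first formula $\|s\|z=g(x+s)$ approaches $g(x)$. For the second, $s$ stays bounded while $\|Bs\|\to\infty$.

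Suppose that $\dot s=0$ and $\dot B_+=0$ at this point. The map $p\mapsto s$ is a local diffeomorphism, so $\dot p=0$, and hence $\dot{\widetilde B}p=0$. In the eigenbasis of $B$, the vector $p$ is a multiple of the $l$th basis vector, and
\[
\dot{\widetilde B}_{il}=\frac{\widetilde\lambda_i-\widetilde\lambda_l}{\lambda_i-\lambda_l}\,\dot B_{il}\quad(i\ne l),\qquad
\dot{\widetilde B}_{ll}=\pm\dot B_{ll}.
\]
All these factors are nonzero, so $\dot Bs=0$. It follows that $\dot u=\dot z=0$, and thus $\dot B=\dot B_+=0$. The derivative is therefore injective for almost every $B$. Since $G$ preserves $x$, Fubini's theorem shows that $G$ is a local diffeomorphism almost everywhere for each formula. This proves the lemma.

For Remark~\ref{rem:random}, note that $(x,B,s)\mapsto(x,s,B_+)\in\mathcal M$ is a submersion where $z\ne0$. The variables $x$ and $s$ are free, and a variation with $\dot x=\dot s=0$ and $\dot Bs=0$ gives $\dot B_+=\dot B$. If $(x,B)$ has a density and $s$ has a conditional density, then $(x,s,B_+)$ has a density on $\mathcal M$, and so does its image under $\pi$.\qed

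\end{document}
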